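# Minimax Rates for Online Kernel Regression with Sharp-edged Noise and Non-identical Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu and Zhou (2009) derived learning rates for online kernel regression with uniform noise when the marginal distributions converge like $t^{-b}$ in the dual of a Hölder space. We determine how far these rates can be improved. The noise lies in a known interval and has mass at least of order $h^\alpha$ within distance $h$ of each endpoint, where $1\le\alpha<2$. For every $b>0$, regularity order $r\ge 1/2$ and capacity exponent $0<\nu\le1$, we prove matching upper and lower bounds in the $L^2$ norm and the RKHS norm, in the worst case over distributions and bounded Hölder kernels. For uniform noise, $r\le 3/2$ and no capacity assumption, the optimal $L^2$ rate is $T^{-\min\{r/(r+1),\,rb\}}$. At $r=1$ and large $b$ this is $T^{-1/2}$, against $T^{-1/5}$ in the earlier bound and $T^{-1/3}$ for least squares. When $r\le1$, the capacity independent optimum is attained by a fully online algorithm (averaged for the $L^2$ norm) whose parameters do not depend on $r$, $\alpha$ or $b$. A tuned variant attains it without knowing the length of the noise interval.

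**Keywords:** non-identical sampling, online learning, minimax lower bound, bounded noise, insensitive loss, reproducing kernel Hilbert space

## 1. Introduction

Online kernel learning with converging marginal distributions was studied by Smale and Zhou (2009) for least squares and by Hu and Zhou (2009) for convex losses. Theorem 10 of the latter paper treats regression with uniform noise by the $\varepsilon$-insensitive loss with $\varepsilon=0$, and its authors ask for an extension to other bounded symmetric noise. We find the optimal rates for their model and for a family of bounded noise distributions containing it. The extra information in such noise lies at the ends of its support, and an online algorithm can extract it by placing $\varepsilon$ there.

### 1.1 Non-identical Sampling and Sharp-edged Noise

Let $(X,d)$ be a separable metric space. We observe independent pairs $z_t=(x_t,y_t)\in X\times\mathbb R$. The input $x_t$ has distribution $\rho_X^{(t)}$. The conditional distribution $\rho_x$ of the output is the same for all $t$, and its mean $f_\rho(x)$ is the regression function. Fix $0<s\le1$ and write
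$$\|f\|_{C^s(X)}=\sup_x|f(x)|+\sup_{x\ne u}\frac{|f(x)-f(u)|}{d(x,u)^s}.$$

**Definition 1** *The marginals converge with index $b>0$ to a probability distribution $\rho_X$ if, for some $C_0>0$,*
$$\Big|\int_X f\,d\rho_X^{(t)}-\int_X f\,d\rho_X\Big|\le C_0t^{-b}\|f\|_{C^s(X)},\qquad f\in C^s(X),\ t\in\mathbb N.\tag{1}$$

This is the condition of Hu and Zhou (2009). It holds whenever $\rho_X^{(t)}-\rho_X$ has total variation norm at most $C_0t^{-b}$.

**Definition 2** *The noise $\xi=y-f_\rho(x)$ has half-width $w>0$ and edge exponent $\alpha>0$ if there is $c_0>0$ such that, for every $x\in X$, we have $|\xi|\le w$ almost surely under $\rho_x$ and*
$$\min\{\rho_x(\xi\ge w-h),\ \rho_x(\xi\le -w+h)\}\ge c_0h^\alpha,\qquad 0<h\le1.\tag{2}$$

The noise need not be symmetric, and its distribution may depend on $x$ in any measurable way.

**Example 1** *The density $\varphi_\alpha(u)=\frac\alpha2(1-|u|)^{\alpha-1}$ on $(-1,1)$ satisfies (2) with $w=1$ and $c_0=\frac12$. The case $\alpha=1$ is the uniform noise of Hu and Zhou (2009, Theorem 10). The densities $\frac p2|u|^{p-1}$, $p\ge1$, of their Example 6 also satisfy (2) with $\alpha=1$.*

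Uniform noise of known width arises, for instance, from subtractively dithered quantization (Rangan and Goyal, 2001).

### 1.2 Online Algorithms with Squared Insensitive Loss

Let $K$ be a Mercer kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H_K$, and let $K_x=K(x,\cdot)$. We assume throughout that
$$K(x,x)\le1,\qquad \|K_x-K_u\|_K\le\kappa_{2s}\,d(x,u)^s,\qquad x,u\in X.\tag{3}$$
The first inequality is a normalization. The second holds when $s\le\frac12$ and $K\in C^{2s}(X\times X)$. Put $C_1=C_0(1+2\kappa_{2s})$.

For $\varepsilon\ge0$ let $S_\varepsilon(u)=\operatorname{sgn}(u)(|u|-\varepsilon)_+$. Then $S_\varepsilon(f-y)$ is the derivative in $f$ of the loss $\frac12(|y-f|-\varepsilon)_+^2$.

**Definition 3** *Let $\beta_t=2/(t+15)$. The fully online algorithm with thresholds $\varepsilon_t\ge0$ starts from $f_1=0$ and sets*
$$g_t=S_{\varepsilon_t}(f_t(x_t)-y_t),\qquad f_{t+1}=(1-\beta_t)f_t-\tfrac14g_tK_{x_t}.\tag{4}$$
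*We denote by $\bar f_T$ the average of $f_t$ over $T/2<t\le T$.*

For a constant threshold, (4) is an instance of the scheme of Hu and Zhou (2009), with step size $\frac14$ and regularization parameter $8/(t+15)$.

To exploit higher regularity and small capacity we use a second algorithm. Here $f\otimes f$ is the operator $g\mapsto\langle g,f\rangle_Kf$.

**Definition 4** *The restarted algorithm with parameters $\gamma,M>0$ starts from $F_0=0$. At stage $k=0,1,\dots$, let*
$$n=2^k,\qquad \lambda=Mn^{-\gamma},\qquad \hat L=\frac1n\sum_{t=2n}^{3n-1}K_{x_t}\otimes K_{x_t},\qquad A=\hat L+\lambda I,$$
*and let $P$ be the spectral projection of $\hat L$ for the interval $(\lambda,\infty)$. Set $f_{3n}=PF_k$. For $3n\le t<4n$ set*
$$g_t=S_w(f_t(x_t)-y_t),\qquad q_t=1+\langle K_{x_t},A^{-1}K_{x_t}\rangle_K,\qquad f_{t+1}=f_t-\frac{g_t}{q_t}A^{-1}K_{x_t}.\tag{5}$$
*The stage returns $F_{k+1}=\frac1n\sum_{t=3n}^{4n-1}f_t$. The output at time $T$ is $\hat f_T=F_k$, where $k$ is the largest integer with $2^{k+1}-1\le T$.*

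This algorithm makes one pass over the data, does not use the horizon $T$, and can be computed from Gram matrices.

The ingredients of both algorithms are known. Updating only when a residual leaves a tube goes back to Rangan and Goyal (2001), and is also the passive-aggressive regression rule of Crammer et al. (2006). Preconditioning by an empirical covariance appears in Cesa-Bianchi et al. (2005), and stages of doubling length in Hazan and Kale (2014).

Our aim is to prove learning rates for these algorithms and to show that no estimator can improve them.

## 2. Upper and Lower Bounds for Regression

Let $L=\int_XK_x\otimes K_x\,d\rho_X$ be the integral operator of $K$ acting on $\mathcal H_K$. Its trace is at most $1$. Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, so that $\|f\|_\rho^2=\langle f,Lf\rangle_K$ for $f\in\mathcal H_K$.

The *regularity condition* of order $r\ge\frac12$, with $R>0$, is
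$$f_\rho=L^{r-1/2}h_\rho\quad\text{for some }h_\rho\in\mathcal H_K\text{ with }\|h_\rho\|_K\le R.\tag{6}$$
For $r>\frac12$ this is the usual condition $f_\rho=L_K^rg_\rho$ with $\|g_\rho\|_\rho\le R$. The *capacity condition* with exponent $0<\nu\le1$ is
$$\operatorname{tr}\big(L(L+\lambda I)^{-1}\big)\le Q\lambda^{-\nu},\qquad\lambda>0.\tag{7}$$
It always holds with $\nu=Q=1$, so $\nu=1$ is the capacity independent case.

Below, $C$ denotes constants depending only on $\alpha,c_0,w,r,R,b,C_1$ and, where they occur, $\nu,Q,M$.

### 2.1 Learning Rates for the Fully Online Algorithm

**Theorem 5** *Assume (1) with $b>0$, (2) with $\alpha>0$, (3), and (6) with $\frac12\le r\le1$. Put $\gamma=\min\{b,\frac1{1+\alpha r}\}$. Then algorithm (4) with $\varepsilon_t\equiv w$ satisfies, for all $T\ge1$,*
$$\mathbb E\|f_{T+1}-f_\rho\|_K\le CT^{-(r-\frac12)\gamma},\qquad\mathbb E\|\bar f_T-f_\rho\|_\rho\le CT^{-r\gamma}.\tag{8}$$

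The algorithm uses only $w$, so it adapts to $r$, $\alpha$ and $b$ at once. The index $b$ may be arbitrarily small.

When $w$ is unknown, it can be learned together with $f_\rho$. The rule below follows the idea of $\nu$-support vector regression (Schölkopf et al., 2000) and its online form (Kivinen et al., 2004). It uses $r$, $\gamma$ and $R$.

**Theorem 6** *Under the assumptions of Theorem 5, let $\theta_t=2Rt^{(1-r)\gamma}$ and run (4) with*
$$\varepsilon_1=0,\qquad\varepsilon_{t+1}=\big((1-\beta_t)\varepsilon_t+\tfrac14|g_t|-\beta_t\theta_t\big)_+.\tag{9}$$
*Then (8) holds. Moreover, the average $\bar\varepsilon_T$ of $\varepsilon_t$ over $T/2<t\le T$ satisfies $\mathbb E|\bar\varepsilon_T-w|\le CT^{-r\gamma}$.*

### 2.2 Minimax Rates

**Definition 7** *For $1\le\alpha<2$, $r\ge\frac12$, $0<\nu\le1$ and $b>0$, let*
$$\omega=1-\frac\alpha2(1-\nu),\qquad\Phi(u)=\min\Big\{ru,\ \ \frac12+\Big(1-\frac\nu2\Big)u,\ \ b+\frac u2\Big\}.\tag{10}$$
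*Let $\gamma$ be the largest number in $(0,b]$ such that*
$$\alpha\Phi(\gamma)+\omega\gamma\le1,\tag{11}$$
*and let $\zeta=\Phi(\gamma)$.*

Solving the three linear inequalities in (11) gives
$$\gamma=\min\Big\{b,\ \max\Big\{\frac1{\alpha r+\omega},\ \frac{2-\alpha}{2+\alpha},\ \frac{2-2\alpha b}{2+\alpha\nu}\Big\}\Big\}.\tag{12}$$
Since $\alpha r+\omega\ge1+\alpha\nu/2$, we have $0<\gamma<1$ and hence $\zeta<\frac32$.

**Theorem 8** *Let $\alpha,r,\nu,b,\gamma,\zeta$ be as in Definition 7. Assume (1), (2), (3), (6) and (7). Then the restarted algorithm with this $\gamma$ and any $M\ge\max\{1,64C_1\}$ satisfies, for all $T\ge1$,*
$$\mathbb E\|\hat f_T-f_\rho\|_\rho^2\le CT^{-2\zeta},\qquad\mathbb E\|\hat f_T-f_\rho\|_K^2\le CT^{-2\zeta+\gamma}.$$

**Theorem 9** *Let $\alpha,r,\nu,b,\gamma,\zeta$ be as in Definition 7, and let $R,C_0>0$ and $Q\ge3$. Let $X$ be the unit ball of $\ell^2$ and $K(x,u)=\langle x,u\rangle$, so that (3) holds with $\kappa_{2s}=2^{1-s}$. Let the noise have density $\varphi_\alpha$ at every $x$. There is $c_*>0$ such that, for every $T\ge1$ and every estimator $\hat f$ based on $z_1,\dots,z_T$,*
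$$\sup\mathbb E\|\hat f-f_\rho\|_\rho\ge c_*T^{-\zeta},\qquad\sup\mathbb E\|\hat f-f_\rho\|_K\ge c_*T^{-\zeta+\gamma/2}.$$
*The suprema are over all $(\{\rho_X^{(t)}\},\rho_X,f_\rho)$ satisfying (1), (6) and (7). In the second bound $\hat f$ takes values in $\mathcal H_K$.*

Thus $\zeta$ and $\zeta-\gamma/2$ are the minimax exponents, with no logarithmic gap. The lower bound is a worst-case statement. Its distributions depend on $T$, and other kernels may allow faster rates. For each $T$ it uses only finitely many points of $X$.

**Corollary 10** *The exponents of Definition 7 simplify as follows.*

*(a) If $r\le\frac32$, then $\gamma=\min\{b,\frac1{\alpha r+\omega}\}$ and $\zeta=r\gamma$.*

*(b) If $b\ge1$, then $\gamma=\frac1{\alpha\bar r+\omega}$ and $\zeta=\bar r\gamma$, where $\bar r=\min\{r,r^*\}$ and $r^*=\frac2{2-\alpha}+\frac{1-\nu}2$. These also give the minimax exponents for i.i.d. sampling.*

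*(c) If $\alpha=\nu=1$, then*
$$\zeta=\min\Big\{\frac r{r+1},\ \frac23,\ rb,\ \frac{3b}2,\ \frac{1+2b}3\Big\}.$$

By part (a) with $\nu=1$, the rates in Theorems 5 and 6 are optimal for $1\le\alpha<2$. The upper bounds are proved in Section 4, the lower bound in Section 5, and the corollary in the appendix.

### 2.3 Comparison with Earlier Rates

The table lists the exponents of $1/T$ for uniform noise without a capacity assumption, in the two ranges covered by Hu and Zhou (2009, Theorem 10).

| | $L^2_{\rho_X}$ norm, $\frac12<r\le1$ | $\mathcal H_K$ norm, $1<r\le\frac32$ |
|---|---|---|
| Hu and Zhou (2009) | $\min\{\frac r{3r+2},\frac b2-\frac1{3r+2}\}$ | $\min\{\frac{2r-1}{6r+1},\frac b2-\frac2{6r+1}\}$ |
| Least squares, i.i.d. (Tarrès and Yao, 2014) | $\frac r{2r+1}$ | $\frac{2r-1}{4r+2}$ |
| Minimax exponent | $\min\{\frac r{r+1},rb\}$ | $\min\{\frac{2r-1}{2r+2},(r-\frac12)b\}$ |

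In these ranges, non-identical sampling leaves the optimal rate unchanged exactly when $b\ge1/(r+1)$. For more general non-stationary data, Chen et al. (2024) prove consistency of online least squares.

The standard i.i.d. rate under (6) and (7) is $T^{-r/(2r+\nu)}$. It is minimax over noise classes that contain Gaussian noise (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018), and it is the benchmark for online algorithms (Dieuleveut and Bach, 2016; Guo et al., 2023). Since
$$(2r+\nu)-(\alpha r+\omega)=(1-\alpha/2)(2r-1+\nu)>0,$$
the exponent in Corollary 10(b) is strictly larger for $r\le r^*$. For $r>r^*$ it exceeds $\frac12$, so it is again larger. The accelerated kernel rates of Jun et al. (2019) and Berthier et al. (2020) need small or zero noise, whereas our noise variance is fixed.

That sharp edges allow faster estimation is classical in other models. For finite-dimensional linear regression see Rangan and Goyal (2001), Yi and Neykov (2021) and Compton and Schramm (2026). Baraud et al. (2017) give general bounds in Hellinger loss, which for uniform noise corresponds to the $L^1$ distance. For $\beta$-smooth functions of $D$ variables with a regular design, the rate is $T^{-\beta/(\alpha\beta+D)}$; see Hall and Van Keilegom (2009), Meister and Reiß (2013) and Jirak et al. (2014) for results of this type. We know of no earlier determination of the rate under (6) and (7), even for i.i.d. samples.

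Two features of the answer are not suggested by those results. First, the usual correspondence $\nu/r=D/\beta$ would predict the exponent $r/(\alpha r+\nu)$. This is false under (6) and (7) whenever $\nu<1$, because then $\omega>\nu$. Second, the i.i.d. rate stops improving at $r=r^*$, for every estimator. The cause is that (6) involves the unknown operator $L$. The error from estimating $L$ is a lower order term in the analysis of spectral methods (Bauer et al., 2007; Blanchard and Mücke, 2018), but here it can dominate.

Theorem 8 requires $w$ to be known. We have removed this requirement only for the capacity independent rates with $r\le1$.

## 3. Key Analysis for Non-identical Sampling and Sharp Edges

The upper bounds use conditions (1) and (2) only through the two lemmas of this section. From now on we write
$$a=r-\tfrac12,\qquad L_t=\int_XK_x\otimes K_x\,d\rho_X^{(t)},$$
and $\|\cdot\|_t$ is the $L^2$ norm with respect to $\rho_X^{(t)}$.

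### 3.1 Bounding the Effect of Non-identical Marginals

**Lemma 11** *Assume (1) and (3). For every bounded operator $H$ on $\mathcal H_K$,*
$$\Big|\int_X\langle K_x,HK_x\rangle_K\,d(\rho_X^{(t)}-\rho_X)\Big|\le C_1t^{-b}\|H\|.$$
*In particular, $\big|\|f\|_t^2-\|f\|_\rho^2\big|\le C_1t^{-b}\|f\|_K^2$ for $f\in\mathcal H_K$, and $\|L_t-L\|\le C_1t^{-b}$.*

**Proof** By (3), the integrand is bounded by $\|H\|$, and its values at $x$ and $u$ differ by at most $2\|H\|\kappa_{2s}d(x,u)^s$. Now apply (1). The remaining statements follow by taking $H=f\otimes f$. ■

An operator norm bound of this kind was used by Smale and Zhou (2009).

### 3.2 Bounding the Error by Violations of the Tube

**Lemma 12** *Fix $x\in X$ and assume (2). Let $e\in\mathbb R$, $\varepsilon\ge0$, $\Delta=\varepsilon-w$ and $g=S_\varepsilon(e-\xi)$. Then almost surely*
$$ge-|g|\Delta\ge g^2,\tag{13}$$
*and for every $0<\tau\le1$,*
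$$(|e|-\Delta)_+^2\le4\tau^2+\frac4{c_0\tau^\alpha}\,\mathbb E[g^2\mid x].\tag{14}$$

**Proof** If $g>0$, then $g=e-\xi-\varepsilon\le e-\Delta$. If $g<0$, then $|g|=\xi-e-\varepsilon\le-e-\Delta$. Multiplying by $|g|$ gives (13).

Put $m=(|e|-\Delta)_+$. For (14) we may assume $m>2\tau$ and, by symmetry, $e\ge0$. The event $\xi\le-w+\tau$ has probability at least $c_0\tau^\alpha$. On it, $g\ge m-\tau\ge m/2$. ■

The parameter $\tau$ occurs only in the analysis. This is what makes the adaptivity in Theorem 5 possible.

## 4. Upper Bounds for the Online Algorithms

### 4.1 Proof of Theorems 5 and 6

We prove both theorems together in three steps. Let
$$e_t=f_t-f_\rho,\qquad\Delta_t=\varepsilon_t-w,\qquad\mu_t=t^{-\gamma},\qquad m_t=\big\|(|e_t|-\Delta_t)_+\big\|_t .$$
In Theorem 5 we have $\Delta_t\equiv0$. In both cases put $\theta_t=2R\mu_t^{a-1/2}$, which agrees with Theorem 6.

*Step 1: one iteration.* In the Hilbert space $\mathcal H_K\times\mathbb R$, set
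$$E_t=(e_t,\Delta_t),\qquad\Gamma_t=(g_tK_{x_t},-|g_t|),\qquad\Theta_t=(f_\rho,w+\theta_t).$$
Taking the positive part in (9) cannot increase the distance to $w$. Hence, in Theorem 6,
$$\|E_{t+1}\|\le\|E_t-\tfrac14\Gamma_t-\beta_t(E_t+\Theta_t)\|.$$
By (13), $\langle E_t,\Gamma_t\rangle\ge g_t^2$. Since $\|\Gamma_t\|^2\le2g_t^2$, we also have
$$\|\tfrac14\Gamma_t+\beta_t(E_t+\Theta_t)\|^2\le\tfrac14g_t^2+4\beta_t^2\big(\|E_t\|^2+\|\Theta_t\|^2\big).$$
Expanding the square and using $\beta_t\le\frac18$ gives
$$\|E_{t+1}\|^2\le(1-\tfrac32\beta_t)\|E_t\|^2-\tfrac14g_t^2-2\beta_t\langle E_t,\Theta_t\rangle+4\beta_t^2\|\Theta_t\|^2.\tag{15}$$
In Theorem 5, the same computation in the first coordinate alone gives (15), because $\Delta_t=0$. Since $\|\Theta_t\|^2\le C\mu_t^{2a-1}$ and $\gamma<1$, the last term of (15) is at most $Ct^{-1}\mu_t^{2a}$.

*Step 2: the cross term.* As $0\le2a\le1$, we have $\sigma^{2a}\le\mu_t^{2a}(1+\sigma/\mu_t)$ for $\sigma\ge0$. Together with (6), Lemma 11 and $t^{-b}\le\mu_t$, this yields
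$$|\langle e_t,f_\rho\rangle_K|\le R\|L^ae_t\|_K\le R\mu_t^a\Big(\|e_t\|_K^2+\frac{\|e_t\|_\rho^2}{\mu_t}\Big)^{1/2}\le\frac{\theta_t}2\|e_t\|_t+C\mu_t^a\|e_t\|_K.$$
The definition of $m_t$ gives
$$\|e_t\|_t\le m_t+(\Delta_t)_+,\qquad(-\Delta_t)_+\le m_t.\tag{16}$$
In particular, $-\Delta_t(w+\theta_t)\le-\theta_t(\Delta_t)_++(w+\theta_t)m_t$. Since $w+\theta_t\le C\mu_t^{a-1/2}$, we obtain
$$\begin{aligned}-2\langle E_t,\Theta_t\rangle&\le-\theta_t(\Delta_t)_++C\mu_t^a\big(m_t\mu_t^{-1/2}+\|e_t\|_K\big)\\&\le-\theta_t(\Delta_t)_++\frac{c_0}{64}\frac{m_t^2}{\mu_t}+\frac12\|e_t\|_K^2+C\mu_t^{2a}.\end{aligned}\tag{17}$$

Let $G_t=\mathbb Eg_t^2$ and $W_t=\mathbb E\|E_t\|^2$. Apply (14) conditionally on $z_1,\dots,z_{t-1},x_t$, with $\tau=\mu_t^r$. Since $\mu_t^{-1-\alpha r}\le t$,
$$\mathbb Em_t^2\le4\mu_t^{2r}+\frac4{c_0}t\mu_tG_t.\tag{18}$$
Insert (17) and (18) into (15), and use $t\beta_t\le2$ and $2r-1=2a$. The result is
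$$W_{t+1}\le(1-\beta_t)W_t-\tfrac18G_t-\beta_t\theta_t\mathbb E(\Delta_t)_++Ct^{-1-2a\gamma}.$$

*Step 3: summation.* The weights $p_t=(t+14)(t+15)$ satisfy $p_t(1-\beta_t)=p_{t-1}$. Multiply the last inequality by $p_t$ and sum. As $W_1\le R^2+w^2$,
$$p_TW_{T+1}+\sum_{t=1}^Tp_t\Big(\tfrac18G_t+\beta_t\theta_t\mathbb E(\Delta_t)_+\Big)\le CT^{2-2a\gamma}.$$
Thus $W_{T+1}\le CT^{-2a\gamma}$, which proves the first bound in (8). The same inequality, combined with (18), gives
$$\sum_{T/2<t\le T}\mathbb Em_t^2\le CT^{1-2r\gamma},\qquad\sum_{T/2<t\le T}\mathbb E(\Delta_t)_+\le CT^{1-r\gamma}.\tag{19}$$
Finally, (16) and Lemma 11 imply
$$\|e_t\|_\rho\le m_t+(\Delta_t)_++\sqrt{C_1\mu_t}\,\|e_t\|_K,\qquad|\Delta_t|\le m_t+(\Delta_t)_+.$$
Average over $T/2<t\le T$, and apply (19), the bound on $W_t$ and the Cauchy–Schwarz inequality. This proves the bounds for $\bar f_T$ and $\bar\varepsilon_T$. ■

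**Remark 13** *For uniform noise on $[-1,1]$ and $\varepsilon_t\equiv1$, the conditional probability that $g_t\ne0$ is at most $|e_t(x_t)|/2$. Summing (19) over dyadic blocks shows that $f_{T+1}$ has $O(T^{1-r\gamma})$ nonzero kernel coefficients in expectation. For $r=1$ and $b\ge\frac12$, the error $O(T^{-1/2})$ is therefore reached with $O(\sqrt T)$ support vectors.*

### 4.2 Estimates for One Stage of the Restarted Algorithm

We now work under the assumptions of Theorem 8. Fix a stage, with $n,\lambda,\hat L,A,P$ as in Definition 4. Put
$$B=L+\lambda I,\qquad\bar L=\mathbb E\hat L,\qquad\ell(x)=\langle K_x,B^{-1}K_x\rangle_K.$$
Since $\gamma\le b$ and $M\ge64C_1$, we have $C_1t^{-b}\le\lambda/64$ for $t\ge n$. Lemma 11 and (7) then give
$$\|L_t-L\|\le\frac\lambda{64},\qquad\int_X\ell\,d\rho_X^{(t)}\le Q\lambda^{-\nu}+1\le Cn^{\gamma\nu},\qquad t\ge n.\tag{20}$$

The next lemma is a standard consequence of the operator Bernstein inequality and is proved in the appendix.

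**Lemma 14** *Let $\Omega$ be the event $A\succeq B/2$. If $n\lambda\ge25$, then $\mathbb P(\Omega^c)\le4(1+\lambda^{-1})e^{-n\lambda/36}$.*

Since $n\lambda\ge n^{1-\gamma}$ and $\gamma<1$, the probability of $\Omega^c$ decays faster than any power of $n$. We use this to bound the error caused by the projection $P$.

**Lemma 15** *With $P^\perp=I-P$, we have $\lambda\,\mathbb E\|P^\perp f_\rho\|_K^2\le Cn^{-2\zeta}$.*

**Proof** Write $\|f\|_*=(\mathbb E\|f\|_K^2)^{1/2}$ and $\delta_n=n^{-b}+n^{-(1+\gamma(1-\nu))/2}$. By (10), it suffices to prove
$$\|P^\perp L^ah_\rho\|_*\le C(\lambda^a+\delta_n).\tag{21}$$

Suppose first that $r\le1$. On $\Omega$ we have $L\preceq2A$, so the Löwner–Heinz inequality gives $L^{2a}\preceq(2A)^{2a}$. Also $A\preceq2\lambda I$ on the range of $P^\perp$. Hence $\|P^\perp L^a\|\le(4\lambda)^a$ on $\Omega$. On $\Omega^c$ this norm is at most $1$, and (21) follows.

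Now suppose that $r>1$. Each entry of $\Phi(\gamma)$ is then at least $\gamma$. So (11) and $\alpha\ge1$ give
$$1\ge(\alpha+\omega)\gamma=\Big(1+\frac\alpha2(1+\nu)\Big)\gamma\ge(1+\nu)\gamma.$$
Together with $\gamma\le b$, this shows that $\delta_n\le2\lambda$.

Let $\phi\in\mathcal H_K$ be deterministic and put $\chi=(\bar L-\hat L)\phi$. This is an average of $n$ independent centered vectors, and $\|\chi\|_K\le\|\phi\|_K$. By (20),
$$\mathbb E\|B^{-1/2}\chi\|_K^2\le\frac1{n^2}\sum_{t=2n}^{3n-1}\mathbb E\big[\phi(x_t)^2\ell(x_t)\big]\le Cn^{\gamma\nu-1}\|\phi\|_K^2.$$
On $\Omega$ we have $P^\perp\preceq2\lambda A^{-1}\preceq4\lambda B^{-1}$. With Lemma 14 this gives $\|P^\perp\chi\|_*\le C\delta_n\|\phi\|_K$. Decomposing $L\phi=\hat L\phi+\chi+(L-\bar L)\phi$ and using Lemma 11, we obtain
$$\|P^\perp L\phi\|_*\le\lambda\|P^\perp\phi\|_*+C\delta_n\|\phi\|_K.\tag{22}$$

For $0<u\le1$ take $\phi=B^{-1}L^uh_\rho$. Then $L^uh_\rho=L\phi+\lambda\phi$ and $\|\phi\|_K\le R\lambda^{u-1}$. Since $\delta_n\le2\lambda$, (22) yields $\|P^\perp L^uh_\rho\|_*\le C\lambda^u$.

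For $u>1$ take $\phi=L^{u-1}h_\rho$, whose norm is at most $R$. Then (22) yields
$$\|P^\perp L^uh_\rho\|_*\le\lambda\|P^\perp L^{u-1}h_\rho\|_*+C\delta_n.$$
Applying this $\lceil a\rceil-1$ times and using $\lambda\le M$ proves (21). ■

### 4.3 Proof of Theorem 8

Write $\|f\|_A^2=\langle f,Af\rangle_K$ and $e_t=f_t-f_\rho$. With $A$ and $P$ taken at stage $k$, let
$$D_k=\mathbb E\|PF_k-f_\rho\|_A^2.$$

*Step 1: descent within a stage.* By (5) and (13) with $\Delta=0$,
$$\|e_{t+1}\|_A^2=\|e_t\|_A^2-\frac{2g_te_t(x_t)}{q_t}+\frac{g_t^2(q_t-1)}{q_t^2}\le\|e_t\|_A^2-\frac{g_t^2}{q_t}.$$
Therefore
$$\sum_{t=3n}^{4n-1}\mathbb E\frac{g_t^2}{q_t}\le D_k,\qquad\lambda\,\mathbb E\|e_t\|_K^2\le D_k,\qquad\lambda\,\mathbb E\|F_{k+1}-f_\rho\|_K^2\le D_k.\tag{23}$$
We also have $D_k\le(1+\lambda)(\mathbb E\|F_k-f_\rho\|_K^2+R^2)$. So the errors of any fixed number of initial stages are bounded by a constant, and we may assume that $k$ is large.

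*Step 2: the $L^2$ error of a stage.* We have $q_t\le1+\lambda^{-1}\le2n^\gamma$. We also have $q_t\le1+2\ell(x_t)+\lambda^{-1}\mathbf 1_{\Omega^c}$, so $\mathbb Eq_t\le Cn^{\gamma\nu}$ by (20) and Lemma 14. Since $2/\alpha>1$,
$$\mathbb Eq_t^{2/\alpha}\le(2n^\gamma)^{2/\alpha-1}\mathbb Eq_t\le Cn^{2\gamma\omega/\alpha}.$$
This moment is the source of the exponent $\omega$.

Let $\tau_t=(128q_t/(c_0n))^{1/\alpha}$, which is at most $1$ for large $k$. By (11),
$$\mathbb E\tau_t^2\le Cn^{-2(1-\omega\gamma)/\alpha}\le Cn^{-2\zeta}.$$
Both $\tau_t$ and $e_t(x_t)$ are determined by $z_1,\dots,z_{t-1},x_t$. Applying (14) conditionally on these variables gives
$$\mathbb E\|e_t\|_t^2\le Cn^{-2\zeta}+\frac n{32}\,\mathbb E\frac{g_t^2}{q_t}.$$
By (20) and (23), replacing $\|\cdot\|_t$ by $\|\cdot\|_\rho$ costs at most $D_k/64$. Averaging over $t$ and using convexity and (23), we get
$$\mathbb E\|F_{k+1}-f_\rho\|_\rho^2\le Cn^{-2\zeta}+\tfrac3{64}D_k.\tag{24}$$

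*Step 3: passing to the next stage.* Mark the objects of stage $k+1$ by primes and put $e=F_{k+1}-f_\rho$. The two terms of
$$P'F_{k+1}-f_\rho=P'e-(I-P')f_\rho$$
are orthogonal for the inner product defined by $A'$. Moreover $A'\preceq2\hat L'$ on the range of $P'$, and $A'\preceq2\lambda'I$ on its orthogonal complement. Thus
$$D_{k+1}\le2\,\mathbb E\langle e,\hat L'e\rangle_K+2\lambda'\,\mathbb E\|(I-P')f_\rho\|_K^2.$$
The operator $\hat L'$ is independent of $e$. So (20) and (23) give $\mathbb E\langle e,\hat L'e\rangle_K\le\mathbb E\|e\|_\rho^2+D_k/64$. With (24) and Lemma 15 we conclude that
$$D_{k+1}\le\tfrac18D_k+C4^{-k\zeta}.$$
Since $4^\zeta<8$, this recursion implies $D_k\le C4^{-k\zeta}$. By (24) and (23),
$$\mathbb E\|F_{k+1}-f_\rho\|_\rho^2\le Cn^{-2\zeta},\qquad\mathbb E\|F_{k+1}-f_\rho\|_K^2\le Cn^{-2\zeta+\gamma}.$$
When $\hat f_T=F_{k+1}$ we have $T/8<n\le T$, and the theorem follows. ■

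## 5. Lower Bounds for Arbitrary Estimators

We hide a vector of signs in directions where $L$ has eigenvalues of order $T^{-\gamma}$. The three entries of $\Phi$ correspond to three ways of doing so under (6). The vector may be small enough to satisfy (6) by itself. Otherwise it is part of the leading eigenvector of $L$, which we tilt either by a change of $\rho_X$ too small to detect or by a change that the first $T$ marginals do not show.

### 5.1 A Family of Distributions

Let $X$ and $K$ be as in Theorem 9, and identify $\mathcal H_K$ with $\ell^2$. Let $u_0,u_1,\dots$ be an orthonormal basis. Take $N\in\mathbb N$, $\lambda>0$, $\delta$ and $p$ with
$$N\lambda\le\tfrac14,\qquad N\lambda^\nu\le1,\qquad0\le\delta\le\tfrac12,\qquad0\le p\le\lambda.\tag{25}$$
For $\sigma\in\{-1,1\}^N$ put
$$u_\sigma=\frac1{\sqrt N}\sum_{i=1}^N\sigma_iu_i,\qquad x_i^\pm=\frac{u_0\pm u_i}{\sqrt2},\qquad x_\sigma=\frac{u_0+u_\sigma}{\sqrt2}.$$
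Writing $[x]$ for the unit mass at $x$, define the probability distribution
$$\pi_\sigma^{\delta,p}=(\tfrac12-N\lambda)[u_0]+\lambda\sum_{i=1}^N\Big((1+\delta\sigma_i)[x_i^+]+(1-\delta\sigma_i)[x_i^-]\Big)+p[x_\sigma]+(\tfrac12-N\lambda-p)[0].$$

**Lemma 16** *Let $\rho_X=\pi_\sigma^{\delta,p}$, $m=\sqrt N\lambda\delta+p/2$ and $0<c\le2^{-a}R/3$. Then (7) holds with $Q=3$, and (6) holds for each of the following functions:*

*(A) $f_\sigma=c\lambda^au_\sigma$, provided that $\delta=p=0$;*

*(B) $f_\sigma=c(u_0+m'u_\sigma)$, for a certain $m'\in[m,8m]$ that does not depend on $\sigma$ or $c$.*

**Proof** The span of $u_0$ and $u_\sigma$ is invariant under $L$, which acts there by the matrix
$$\begin{pmatrix}(1+p)/2&m\\m&\lambda+p/2\end{pmatrix}.$$
On the orthogonal complement, $L$ has the eigenvalue $\lambda$ with multiplicity $N-1$ and is otherwise zero. Hence $\operatorname{tr}L^\nu\le2+N\lambda^\nu\le3$. This implies (7), because $z/(z+z')\le(z/z')^\nu$ for $z,z'>0$.

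In case (A), $u_\sigma$ is an eigenvector with eigenvalue $\lambda$, so (6) holds.

For (B), the largest eigenvalue $\Lambda$ of the matrix lies in $[\frac12,1]$. Its eigenvector is $u_0+m'u_\sigma$, where $m'=m/(\Lambda-\lambda-p/2)$. Since $\lambda+p/2\le\frac38$ and $m\le\frac14$, we have $m\le m'\le8m\le2$. So $h_\rho=\Lambda^{-a}f_\sigma$ has norm at most $3\cdot2^ac\le R$. ■

In both cases $f_\sigma=c'u_0+vu_\sigma$, where $c'$ and $v\ge0$ do not depend on $\sigma$. Let $\mathbb P_\sigma$ be the law of $z_1,\dots,z_T$ when $f_\rho=f_\sigma$, $\rho_X=\pi_\sigma^{\delta,p}$, and the sampling marginals are those specified in Section 5.2. The next lemma is Assouad's argument (see Tsybakov, 2009, Chapter 2).

**Lemma 17** *Suppose that $|\mathbb P_\sigma(\mathcal A)-\mathbb P_{\sigma'}(\mathcal A)|\le\frac12$ for all events $\mathcal A$ whenever $\sigma$ and $\sigma'$ differ in one coordinate. Then every estimator satisfies*
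$$\max_\sigma\mathbb E_\sigma\|\hat f-f_\sigma\|_\rho\ge\frac v4\sqrt{\frac\lambda2},\qquad\max_\sigma\mathbb E_\sigma\|\hat f-f_\sigma\|_K\ge\frac v4.$$

**Proof** For a function $f$ on $X$ put $f^{[i]}=(f(x_i^+)-f(x_i^-))/\sqrt2$. Each point $x_i^\pm$ has mass at least $\lambda/2$, so $\|f\|_\rho^2\ge\frac\lambda2\sum_i(f^{[i]})^2$. For $f\in\mathcal H_K$ we have $f^{[i]}=\langle f,u_i\rangle$, so $\|f\|_K^2\ge\sum_i(f^{[i]})^2$.

Let $J$ be the number of indices $i$ at which the sign of $\hat f^{[i]}$ differs from $\sigma_i$, counting zero as positive. Since $f_\sigma^{[i]}=v\sigma_i/\sqrt N$,
$$\Big(\sum_i(\hat f^{[i]}-f_\sigma^{[i]})^2\Big)^{1/2}\ge v\sqrt{J/N}\ge vJ/N.$$
If $\sigma$ and $\sigma'$ differ only at $i$, the two probabilities of a wrong $i$th sign sum to at least $\frac12$. So the average of $\mathbb E_\sigma J$ over $\sigma$ is at least $N/4$. ■

We also need the following classical estimate, which is proved in the appendix.

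**Lemma 18** *For $1\le\alpha<2$ and $h>0$,*
$$\int_{\mathbb R}\big(\sqrt{\varphi_\alpha(u+h)}-\sqrt{\varphi_\alpha(u)}\big)^2du\le C_\alpha h^\alpha,\qquad C_\alpha=18+\frac4{2-\alpha}.$$

### 5.2 Proof of Theorem 9

We shall satisfy (1), (25) and the hypothesis of Lemma 17 with
$$\lambda\asymp T^{-\gamma},\qquad v\asymp c\,T^{-\zeta+\gamma/2},\tag{26}$$
where the implied constants do not depend on $T$ or $c$, and $c$ does not depend on $T$. The theorem then follows from Lemmas 16 and 17.

For $t>T$ we always take $\rho_X^{(t)}=\rho_X$. Put $c_1=\min\{1,C_0\}/4$. By Definition 7, either (11) is an equality or $\gamma=b$.

*Case 1: $\alpha\zeta+\omega\gamma=1$.* Take $\lambda=T^{-\gamma}/4$ and $N=\lfloor T^{\gamma\nu}\rfloor$. Let $\rho_X^{(t)}=\pi_\sigma^{\delta,0}$ for $t\le T$. Choose the other parameters according to an entry of $\Phi(\gamma)$ that equals $\zeta$.

1. If $\zeta=r\gamma$, take $\delta=p=0$ and the functions (A).
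2. If $\zeta=\frac12+(1-\frac\nu2)\gamma$, take $\delta=\frac18(T\lambda)^{-1/2}$, $p=0$ and the functions (B). Then $m\asymp T^{-(1+\gamma(1-\nu))/2}$.
3. If $\zeta=b+\frac\gamma2$, take $\delta=0$, $p=c_1T^{-b}$ and the functions (B). Then $m\asymp T^{-b}$.

Each choice satisfies (25) and (26). In the first two the sample is i.i.d. In the third, $\rho_X^{(t)}-\rho_X$ has total variation norm $2p\le C_0t^{-b}$ for $t\le T$. So (1) holds.

Let $\sigma$ and $\sigma'$ differ only at $i$. The two laws of a single observation differ only above the points $x_i^\pm$. At each of these points the two masses are $\lambda(1+\delta)$ and $\lambda(1-\delta)$, and the regression values differ by $v\sqrt{2/N}$. Write $H^2(\mathbb P,\mathbb P')=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$. This quantity is subadditive over products, and $H$ bounds the difference between the probabilities of any event (Tsybakov, 2009, Section 2.4). From $(\sqrt{1+\delta}-\sqrt{1-\delta})^2\le2\delta^2$ and Lemma 18 we obtain
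$$H^2(\mathbb P_\sigma,\mathbb P_{\sigma'})\le8T\lambda\delta^2+4C_\alpha T\lambda\big(v\sqrt{2/N}\big)^\alpha.$$
The first term is at most $\frac18$. By (26), the second is at most a constant times
$$c^\alpha T^{1-\gamma-\alpha\zeta+\alpha\gamma(1-\nu)/2}=c^\alpha T^{1-\alpha\zeta-\omega\gamma}=c^\alpha.$$
For a sufficiently small $c$, independent of $T$, we get $H\le\frac12$. So Lemma 17 applies.

*Case 2: $\gamma=b$.* We claim that $\zeta=\min\{rb,\frac32b\}$. Otherwise $\zeta=\frac12+(1-\frac\nu2)b<\frac32b$, which forces $b>\frac12$. But then
$$\alpha\zeta+\omega b=\frac\alpha2+\Big(1+\frac\alpha2\Big)b>1,$$
contradicting (11).

Take $N=1$, $\lambda=c_1T^{-b}$ and $p=0$. If $\zeta=rb$, use $\delta=0$ and the functions (A). If $\zeta=\frac32b$, use $\delta=\frac12$ and the functions (B). Both choices satisfy (25) and (26).

For $t\le T$ let $\rho_X^{(t)}=\frac12[u_0]+\frac12[0]$. Then $\rho_X^{(t)}-\rho_X$ has total variation norm $4\lambda\le C_0t^{-b}$, so (1) holds. The values of $f_\sigma$ at $u_0$ and $0$ do not depend on $\sigma$. Hence the laws $\mathbb P_\sigma$ coincide, and Lemma 17 applies. ■

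## Appendix A.

We give here the proofs that were deferred.

### A.1 Proof of Lemma 14

We use the following inequality. Let $Z_t$ be finitely many independent, centered, self-adjoint random Hilbert–Schmidt operators on a separable Hilbert space. Suppose that $\|Z_t\|\le v$, $\sum_t\mathbb EZ_t^2\preceq V$ and $\|V\|\le v$. Then for $u\ge\sqrt v+v/3$,
$$\mathbb P\Big(\sum_tZ_t\not\preceq uI\Big)\le4\Big(1+\frac{\operatorname{tr}V}v\Big)\exp\Big(-\frac{u^2}{2v(1+u/3)}\Big).$$
For matrices this is Theorem 7.7.1 of Tropp (2015), applied after raising the largest eigenvalue of $V$ to $v$. The operator case follows by compressing to an increasing sequence of finite-dimensional subspaces with dense union.

For $2n\le t<3n$ take
$$Z_t=\frac1nB^{-1/2}(L_t-K_{x_t}\otimes K_{x_t})B^{-1/2},\qquad v=\frac1{n\lambda},\qquad V=vB^{-1/2}\bar LB^{-1/2}.$$
The bound $\ell\le1/\lambda$ gives $\|Z_t\|\le v$, $\sum_t\mathbb EZ_t^2\preceq V$ and $\operatorname{tr}V\le v/\lambda$. By (20), $\bar L\preceq B$, so $\|V\|\le v$.

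When $n\lambda\ge25$ we may take $u=\frac14$. Outside an event of the stated probability we then have $\bar L-\hat L\preceq B/4$. Also $L-\bar L\preceq B/64$ by (20). Hence $A=B-(L-\hat L)\succeq B/2$. ■

### A.2 Proof of Lemma 18

On the set $|u|>1-2h$, bound the integrand by $\varphi_\alpha(u+h)+\varphi_\alpha(u)$. This part of the integral is at most $2(3h)^\alpha\le18h^\alpha$.

If $|u|\le1-2h$, then $\sqrt{\varphi_\alpha}$ is Lipschitz on $[u,u+h]$ with constant at most $((1-|u|)/2)^{(\alpha-3)/2}$. The remaining part is therefore at most
$$4h^2\int_h^\infty z^{\alpha-3}dz=\frac{4h^\alpha}{2-\alpha}.\qquad■$$

### A.3 Proof of Corollary 10

(a) Let $u=\min\{b,1/(\alpha r+\omega)\}$. Then $ru\le\frac32u\le b+\frac u2$. Since $\omega\ge\nu$, we have $2r-2+\nu\le\alpha r+\omega$, and so $ru\le\frac12+(1-\frac\nu2)u$. Thus $\Phi(u)=ru$, and $u$ satisfies (11), with equality unless $u=b$. The left side of (11) is strictly increasing, so $\gamma=u$.

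(b) For $b\ge1$ the last entry in (12) is not positive. Also $\alpha r^*+\omega=(2+\alpha)/(2-\alpha)$. This gives the formula for $\gamma$. As $\gamma<b$, (11) is an equality, and so $\zeta=(1-\omega\gamma)/\alpha=\bar r\gamma$.

Moreover $\zeta<\frac12+\gamma<b+\frac\gamma2$. So the proof of Theorem 9 uses one of the first two choices in Case 1, where the sample is i.i.d. Theorem 8 applies to i.i.d. samples because they satisfy (1).

(c) Let $\gamma_0$ be the maximum appearing in (12). It gives equality in (11), so $\Phi(\gamma_0)=1-\gamma_0$. Therefore
$$\zeta=\min\{\Phi(b),1-\gamma_0\}=\min\Big\{rb,\frac{1+b}2,\frac{3b}2,\frac r{r+1},\frac23,\frac{1+2b}3\Big\}.$$
The entry $\frac{1+b}2$ is at least $\min\{\frac{3b}2,\frac23\}$ and can be dropped. ■

## References

Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207:425–517, 2017.

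F. Bauer, S. Pereverzev and L. Rosasco. On regularization algorithms in learning theory. *Journal of Complexity*, 23:52–72, 2007.

R. Berthier, F. Bach and P. Gaillard. Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. *Advances in Neural Information Processing Systems*, 33, 2020.

G. Blanchard and N. Mücke. Optimal rates for regularization of statistical inverse learning problems. *Foundations of Computational Mathematics*, 18:971–1013, 2018.

A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7:331–368, 2007.

N. Cesa-Bianchi, A. Conconi and C. Gentile. A second-order perceptron algorithm. *SIAM Journal on Computing*, 34:640–668, 2005.

Y. Chen, T. Li and X. Zhang. Online regularized statistical learning in reproducing kernel Hilbert space with non-stationary data. arXiv:2404.03211, 2024.

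S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.

K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz and Y. Singer. Online passive-aggressive algorithms. *Journal of Machine Learning Research*, 7:551–585, 2006.

A. Dieuleveut and F. Bach. Nonparametric stochastic approximation with large step-sizes. *Annals of Statistics*, 44:1363–1399, 2016.

Z. C. Guo, A. Christmann and L. Shi. Optimality of robust online learning. arXiv:2304.10060, 2023.

P. Hall and I. Van Keilegom. Nonparametric "regression" when errors are positioned at end-points. *Bernoulli*, 15:614–633, 2009.

E. Hazan and S. Kale. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. *Journal of Machine Learning Research*, 15:2489–2512, 2014.

T. Hu and D. X. Zhou. Online learning with samples drawn from non-identical distributions. *Journal of Machine Learning Research*, 10:2873–2898, 2009.

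M. Jirak, A. Meister and M. Reiß. Adaptive function estimation in nonparametric regression with one-sided errors. *Annals of Statistics*, 42:1970–2002, 2014.

K.-S. Jun, A. Cutkosky and F. Orabona. Kernel truncated randomized ridge regression: optimal rates and low noise acceleration. *Advances in Neural Information Processing Systems*, 32, 2019.

J. Kivinen, A. J. Smola and R. C. Williamson. Online learning with kernels. *IEEE Transactions on Signal Processing*, 52:2165–2176, 2004.

A. Meister and M. Reiß. Asymptotic equivalence for nonparametric regression with non-regular errors. *Probability Theory and Related Fields*, 155:201–229, 2013.

S. Rangan and V. K. Goyal. Recursive consistent estimation with bounded noise. *IEEE Transactions on Information Theory*, 47:457–464, 2001.

B. Schölkopf, A. J. Smola, R. C. Williamson and P. L. Bartlett. New support vector algorithms. *Neural Computation*, 12:1207–1245, 2000.

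S. Smale and D. X. Zhou. Online learning with Markov sampling. *Analysis and Applications*, 7:87–113, 2009.

P. Tarrès and Y. Yao. Online learning as stochastic approximation of regularization paths: optimality and almost-sure convergence. *IEEE Transactions on Information Theory*, 60:5716–5735, 2014.

J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8:1–230, 2015.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, New York, 2009.

Y. Yi and M. Neykov. Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. arXiv:2108.07630, 2021.
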